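# ASYMPTOTIC NORMALITY AT THE MINIMAX EXPONENT IN DISCRETE-RESPONSE POLYNOMIAL REGRESSION WITH SUPERSMOOTH MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response with $s$ possible values follows a generalized linear model with canonical link. The predictor is a polynomial of degree $d$ in a covariate $X$, which is seen only through $Y=X+\varepsilon$. The law of $X$ is unknown, dominates a multiple of Lebesgue measure on an interval, and has tails at most of order $\exp(-c|x|^p)$. The law of $\varepsilon$ is known, is supersmooth of order $\beta\in(1,2]$, and meets a regularity condition satisfied by normal and symmetric stable errors. When $1/\beta+1/d<1$, we prove that the minimax risk for the coefficients is $n^{-\kappa+o(1)}$, where

$$\kappa=\frac{sa}{2(sa+b)},\qquad a=\Big(1-\frac dp\Big)_+,\qquad b=d\Big(1-\frac1\beta\Big)-1 .$$

The response family enters only through the number of its values, and no power of $n$ is attainable if $p\le d$. If $p>d$ and the leading coefficient is nonzero, a deconvolving kernel estimator built from Hermite's approximations to the exponential function attains this exponent. After studentization it is asymptotically normal about the true value. When $1/\beta+1/d>1$, the rate $n^{-1/2}$ is attainable with no tail condition.

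KEY WORDS: Asymptotic normality, deconvolution, generalized linear measurement-error model, Hermite–Padé approximation, minimax rate.

AMS subject classification: Primary 62G20; secondary 62J12, 41A21.

## 1. INTRODUCTION

Let $(D_1,Y_1),\dots,(D_n,Y_n)$ be independent copies of a pair $(D,Y)$ satisfying

$$Y=X+\varepsilon,\qquad P(D=\tau\mid X=x)=\frac{\nu(\tau)\exp(\tau Q_\theta(x))}{L(Q_\theta(x))},\quad \tau\in\mathcal T. \tag{1.1}$$

Here $Q_\theta(x)=\theta^T\mathbf x$, with $\theta=(\theta_0,\dots,\theta_d)^T$, $\mathbf x=(1,x,\dots,x^d)^T$ and $d\ge1$. The set $\mathcal T\subset\mathbb R$ is finite or countable and has at least two points. The weights $\nu(\tau)>0$ are known, and $L(w)=\sum_\tau\nu(\tau)e^{\tau w}$ is finite for all real $w$. The error is independent of $(X,D)$ and has a known characteristic function $\phi_\varepsilon$. The distribution $F_X$ of $X$ is unknown, and inference on $\theta$ is required.

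This is the structural generalized linear measurement-error model with a curved predictor. It contains polynomial logistic and Poisson regression, and logistic regression with several binary responses per subject.

Fan (1991b) names the structural model as an application of deconvolution, and studies the limit law of the deconvolving kernel estimator in order to obtain confidence intervals. For supersmooth errors, his Corollary 2.2 centers the limit at the true density. It uses a bandwidth at which, by his bound (3.7), the variance diverges. Even the best rates for the density are logarithmic (Carroll and Hall (1988), Fan (1991a)). We ask how much of this difficulty passes to $\theta$, and whether deconvolution gives normal intervals for $\theta$ of nearly the shortest possible length.

For a linear predictor and normal error, the conditional scores of Stefanski and Carroll (1987) eliminate $F_X$. Corrected scores are studied by Stefanski (1989), Nakamura (1990), and Huang and Wang (2001). Tsiatis and Ma (2004) obtain root-$n$ estimators in general models under regularity conditions involving an integral equation. The closest work on rates is that of Taupin (2001) and Butucea and Taupin (2008), who treat nonlinear regression with an independent additive regression error. They give upper bounds and sufficient conditions for the root-$n$ rate. When the weighted regression function has a lower order of smoothness than a supersmooth error, the bounds of Butucea and Taupin are slower than every power of $n$. They leave open whether the root-$n$ rate can always be reached. We answer the corresponding question for (1.1) negatively and find the exponent that replaces $1/2$.

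We now define the estimator. Let $\beta\in(1,2]$ be the order of the error, as specified in Assumption A below, and put $q=\beta/(\beta-1)$. Choose $s\ge2$ values $\tau_1<\dots<\tau_s$ in $\mathcal T$. Write $\nu_j=\nu(\tau_j)$ and $\omega(\zeta)=\prod_j(\zeta-\tau_j)$. For an even integer $m$, define polynomials $A_j$ of degree $m-1$ by

$$A_j(w)e^{\tau_jw}=\operatorname*{Res}_{\zeta=\tau_j}\frac{e^{\zeta w}}{\omega(\zeta)^m}. \tag{1.2}$$

These are Hermite's polynomials for the simultaneous approximation of exponentials (see Mahler (1967)). The sum $\sum_jA_j(w)e^{\tau_jw}$ vanishes to order $sm-1$ at the origin. Each additional response value therefore reduces the bias without raising the degree. Put

$$K(x)=\Big(\frac{\sin(x/\rho)}{x/\rho}\Big)^{dm+2},\qquad \rho=m^{1/q}, \tag{1.3}$$

and for $0\le k\le dm$ form the deconvolving kernels

$$g_k(y)=\frac1{2\pi}\int e^{ity}\,\frac{\hat K_k(t)}{\phi_\varepsilon(t)}\,dt,\qquad \hat K_k(t)=\int e^{-itx}x^kK(x)\,dx. \tag{1.4}$$

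The function $\hat K_k$ vanishes for $|t|>(dm+2)/\rho$, and $Eg_k(x+\varepsilon)=x^kK(x)$.

Let $\psi_\theta(\tau_j,y)$ be obtained from the vector polynomial $-\mathbf xA_j(Q_\theta(x))/\nu_j$ by replacing each power $x^k$, including $x^0$, with $g_k(y)$. For the remaining $\tau\in\mathcal T$ set $\psi_\theta(\tau,y)=0$. Then

$$E\psi_\theta(\tau_j,x+\varepsilon)=-\mathbf xK(x)A_j(Q_\theta(x))/\nu_j. \tag{1.5}$$

Write $\mathbb P_n$ for the sample average. The estimator is a measurable minimizer over the parameter set $\Theta$:

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}|\Psi_n(\theta)|,\qquad \Psi_n(\theta)=\mathbb P_n\psi_\theta. \tag{1.6}$$

For a unit vector $\lambda$, the standard error of $\lambda^T\hat\theta_n$ is $\hat\sigma_n/\sqrt n$, where

$$\hat\sigma_n^2=\mathbb P_n\big(\lambda^T\Psi_n'(\hat\theta_n)^{-1}\psi_{\hat\theta_n}\big)^2. \tag{1.7}$$

If the Jacobian is singular, set $\hat\sigma_n=1$.

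The problem divides into the case $d<q$, which is the same as $1/\beta+1/d>1$, and the case $d\ge q$. The second is our main subject. Its lower bound uses two established ideas. One is the duality between two-point bounds and approximately unbiased estimation (Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)). The other is the use of Hermite interpolation to bound the coefficients of an exponential polynomial, as in Turán's method and Tijdeman (1971).

## 2. ASYMPTOTIC NORMALITY AND OPTIMAL RATES

Let $\Theta$ be a closed ball of positive radius in $\mathbb R^{d+1}$, and denote the true parameter by $\theta^*$. Fix $0<c_0<1/2$ and $c_1\ge1$. Let $\mathcal F$ be the set of distributions that dominate $c_0$ times Lebesgue measure on $[-1,1]$. For $0<p\le\infty$, let $\mathcal F_p\subset\mathcal F$ consist of those with

$$(E|X|^k)^{1/k}\le c_1k^{1/p},\qquad k=1,2,\dots. \tag{2.1}$$

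Thus $p=\infty$ describes a bounded covariate.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $m$ and may change from line to line. Inequalities involving $m$ or $n$ are asserted for all sufficiently large values. We put $\ell_n=\log n/\log\log n$.

**Assumption A:** For some $\beta\in(1,2]$, with $q=\beta/(\beta-1)$:

i) $|\phi_\varepsilon(t)|\ge c\exp(-C|t|^\beta)$ for all real $t$.

ii) The error has a density $f_\varepsilon$ that extends to an entire function. With $\bar f(y)=\int_{-1}^1f_\varepsilon(y-x)\,dx$,

$$\int\frac{|f_\varepsilon(y-z)|^2}{\bar f(y)}\,dy\le C\exp(C|z|^q),\qquad z\in\mathbb C.$$

Part i) says that the error is at most supersmooth of order $\beta$, and part ii) is a weighted form of the opposite statement. Both hold for normal errors with $\beta=2$ and for symmetric stable errors of index $\beta$, as we check at the end of Section 3. Part i) holds with $\beta$ arbitrarily close to 1 for Cauchy errors, and for ordinary smooth errors whose characteristic function has no zeros.

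**Case I ($d<q$).** Here a fixed weight gives an exactly unbiased estimating function. The construction follows the weighting idea of Huang and Wang (2001) and Butucea and Taupin (2008). We include it to locate the boundary of the root-$n$ region.

**Theorem 2.1:** Suppose that Assumption A i) holds and $d<q$. There is an estimating function $\psi_\theta$, not depending on $n$, for which (1.6) and (1.7) give

$$\sqrt n\,\lambda^T(\hat\theta_n-\theta^*)/\hat\sigma_n\xrightarrow{L}N(0,1)$$

for every interior point $\theta^*$ of $\Theta$ and every $F_X\in\mathcal F$. Moreover, $\hat\sigma_n$ converges in probability to a finite positive constant.

**Case II ($d\ge q$).** Put

$$a=(1-d/p)_+,\qquad b=d/q-1,\qquad \kappa=\frac{sa}{2(sa+b)}. \tag{2.2}$$

In every statement below, $sa+b>0$. Define $\mu_n>1$ by

$$(sa+b)\,\mu_n\log\mu_n=\tfrac12\log n. \tag{2.3}$$

Then $\mu_n$ has the order of $\ell_n$. The positivity in the following lemma allows us to control the minimizer (1.6) over all of $\Theta$.

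**Lemma 2.1:** For even $m$:

(a) $A_j(w)=\sum_{k<m}\alpha_{jk}w^k/k!$, where $|\alpha_{jk}|\le C^m$ and $\alpha_{j,m-1}=\omega'(\tau_j)^{-m}$.

(b) There are nonnegative functions $I_0,\dots,I_s$ on $\mathbb R$ such that $A_j(w)e^{\tau_jw}=I_j(w)-I_{j-1}(w)$ and

$$I_0(w)e^{-\tau_1w}+I_s(w)e^{-\tau_sw}\le\frac{|w|^{sm-1}}{(sm-1)!}.$$

(c) $I_1\ge C^{-m}$ on any fixed bounded interval.

**Theorem 2.2:** Under Assumption A i), if $q\le d<p$, then

$$\sup_{\theta^*\in\Theta,\ F_X\in\mathcal F_p}E|\hat\theta_n-\theta^*|\le C^m\big(m^{-sam}+m^{bm}n^{-1/2}\big). \tag{2.4}$$

For $m=\mu_n+O(1)$, the right side is at most $n^{-\kappa}e^{C\ell_n}$.

As in Fan (1991b), a limit law requires a lower bound on the variance. We obtain it from the next lemma, in which $\|\cdot\|$ is the $L^2$ norm under the law of $(D,Y)$.

**Lemma 2.2:** Under Assumption A ii), let $\theta^*\in\Theta$, $F_X\in\mathcal F$ and $\|\psi\|<\infty$. Then

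$$u_j(z)=\int\psi(\tau_j,y)f_\varepsilon(y-z)\,dy \tag{2.5}$$

is entire, and $|u_j(z)|\le C\|\psi\|\exp(C|z|^q)$ for $j=1,\dots,s$.

**Theorem 2.3:** Suppose that Assumption A holds and $q\le d<p$. Take even integers $m=\mu_n(1+\xi_n)$, where $\xi_n\to0$ and $\xi_n\log\log n\to\infty$. Then

$$\sqrt n\,\frac{\lambda^T(\hat\theta_n-\theta^*)}{\hat\sigma_n}\xrightarrow{L}N(0,1),\qquad \frac{\hat\sigma_n}{\sqrt n}=n^{-\kappa+o_P(1)}. \tag{2.6}$$

This holds uniformly over $F_X\in\mathcal F_p$, and over $\theta^*$ in any compact subset of the interior of $\Theta$ on which $\theta_d\ne0$.

To show that $\kappa$ cannot be improved, we work near a single pair $(\theta^*,f_0)$. Write $P_{\theta,f}$ for the law of $(D,Y)$ when $X$ has density $f$.

**Assumption $B_p$:**

i) $\mathcal T=\{\tau_1,\dots,\tau_s\}$, $d>q$, and $\theta_d^*\ne0$.

ii) If $p<\infty$, then $f_0(x)\ge c\exp(-C|x|^p)$ on $\mathbb R$. If $p=\infty$, then $f_0\ge c$ on $[-1,1]$.

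The next lemma is the main step. It shows that every estimating function is subject to the tradeoff between bias and variance seen in (2.4).

**Lemma 2.3:** Under Assumptions A ii) and $B_p$, let $\psi\in L^2(P_{\theta^*,f_0})$, and put $\eta(\psi)=E\,|E(\psi\mid X)|$. For each $\delta>0$ there is a constant $C$, independent of $\psi$, such that for all $m\ge C$ the functions (2.5) satisfy

$$|u_j(x)|\le C^m\big(m^{sam}\eta(\psi)+m^{-bm}\|\psi\|\big)\exp(\delta|x|^d),\qquad x\in\mathbb R. \tag{2.7}$$

**Theorem 2.4:** Under Assumptions A ii) and $B_p$, there is a constant $C$ with the following property. For every sequence $\theta^{(n)}$ with $|\theta^{(n)}-\theta^*|\le n^{-\kappa}e^{-C\ell_n}$, there are densities $f_n=(1+h_n)f_0$ with $\sup|h_n|\to0$ such that

$$\big\|P^{\,n}_{\theta^{(n)},f_0}-P^{\,n}_{\theta^*,f_n}\big\|_{TV}\longrightarrow0. \tag{2.8}$$

For a class $\mathcal G$ of covariate distributions, let

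$$R_n(\mathcal G)=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\ F_X\in\mathcal G}E|\tilde\theta-\theta|,$$

where the infimum is over all estimators.

**Corollary 2.1:** Suppose that Assumption A holds, $d>q$, and $\mathcal T$ has exactly $s$ points. For every $0<p\le\infty$,

$$n^{-\kappa}e^{-C\ell_n}\le R_n(\mathcal F_p)\le n^{-\kappa}e^{C\ell_n}. \tag{2.9}$$

The same bounds hold for estimating $\lambda^T\theta$, for any fixed unit vector $\lambda$.

**Remark 1:** For normal error, a bounded covariate and $d\ge3$,

$$\kappa=\frac{s}{2s+d-2}.$$

Cubic logistic regression has exponent $2/5$ with one binary response per subject, $3/7$ with two, and $4/9$ with three. For a Poisson response, $s$ may be chosen as large as we please in Theorems 2.2 and 2.3. Hence every exponent below $1/2$ is attainable when $q\le d<p$.

**Remark 2:** An interval for $\lambda^T\theta$ with asymptotic coverage $1-\alpha$ under both laws in (2.8) contains both parameter values with probability at least $1-2\alpha-o(1)$. Thus, for $\alpha<1/2$, $q<d<p$ and $s=|\mathcal T|$, the normal intervals from (2.6) have the best length exponent among uniformly valid intervals. Removing the bias costs only a factor $n^{o(1)}$.

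**Remark 3:** A normal density $f_0$ satisfies Assumption $B_2$ ii), and then $\kappa=0$. So in cubic logistic regression with normal error, no estimator converges at a power of $n$ uniformly over covariate densities whose ratio to a given normal density lies in $[1-\delta,1+\delta]$. This is true for every $\delta>0$, at every $\theta^*$ with $\theta^*_3\neq0$, even if all but one of the coefficients are known.

The form $e^{-C\ell_n}$ of the lower bound for $p\le d$ cannot be improved in general.

**Theorem 2.5:** Suppose that Assumption A holds, $d>q$, and $\mathcal T=\{0,1,\dots,N\}$ with $N\ge3$. Suppose also that $0<|\theta_d|<2|\theta'_d|$ for all $\theta,\theta'\in\Theta$. Then for $p\le d$,

$$e^{-C\ell_n}\le R_n(\mathcal F_p)\le R_n(\mathcal F)\le e^{-c\ell_n}.$$

**Remark 4:** We do not determine the order of $\log R_n(\mathcal F_p)$ for a binary response when $p\le d$. On the boundary $d=q$, we assert only the rate $n^{-1/2+o(1)}$ for $p>d$. Our choice of $m$ uses knowledge of $p$, and the factor $e^{C\ell_n}$ may matter at practical sample sizes.

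## 3. PROOFS

**Proof of Lemma 2.1:**

Expanding $e^{(\zeta-\tau_j)w}$ in (1.2) shows that $\alpha_{jk}$ is the residue of $(\zeta-\tau_j)^k\omega(\zeta)^{-m}$ at $\tau_j$. Integration over a small fixed circle gives (a).

Put $\tau_0=-\infty$ and $\tau_{s+1}=\infty$. For $\tau_j<v<\tau_{j+1}$, define

$$I_j(w)=\frac1{2\pi i}\int_{v-i\infty}^{v+i\infty}\frac{e^{\zeta w}}{\omega(\zeta)^m}\,d\zeta.$$

The integral converges absolutely and does not depend on $v$ in that interval. The residue theorem gives $I_j-I_{j-1}=A_je^{\tau_jw}$.

Let $G_1,\dots,G_s$ be independent gamma variables with shape $m$ and unit scale. Let $f_v$ be the density of $S_v=\sum_lG_l/(v-\tau_l)$. Since $\omega(v+it)^{-m}=\omega(v)^{-m}Ee^{-itS_v}$, Fourier inversion yields

$$I_j(w)=\omega(v)^{-m}e^{vw}f_v(w). \tag{3.1}$$

This is nonnegative because $m$ is even. It also shows that $I_0=0$ on $[0,\infty)$ and $I_s=0$ on $(-\infty,0]$.

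The difference $I_s-I_0$ is the sum of all the residues. It is therefore the divided difference of $\zeta\mapsto e^{\zeta w}$ at the $sm$ zeros of $\omega^m$, and equals $w^{sm-1}e^{\bar\tau w}/(sm-1)!$ for some $\bar\tau\in[\tau_1,\tau_s]$. This proves (b).

For (c), take for $v$ the zero of $\omega'$ in $(\tau_1,\tau_2)$. Then $S_v$ is a sum of $m$ i.i.d. variables with a bounded density, finite variance and mean $\omega'(v)/\omega(v)=0$. The local limit theorem gives $f_v\ge c/\sqrt m$ on bounded intervals, and (c) follows from (3.1). ∎

**Proof of Theorem 2.2:**

For $k\le dm$ we have $|x^kK(x)|\le\rho^k\min(1,\rho^2/x^2)$, so $|\hat K_k|\le4\rho^{k+1}$. On the support of $\hat K_k$ we have $|t|\le Cm^{1/\beta}$, and hence $|\phi_\varepsilon(t)|\ge C^{-m}$. It follows that $\sup|g_k|\le C^m\rho^k$.

Write $\psi_\theta=\sum_\alpha\theta^\alpha\psi^{[\alpha]}$ as a polynomial in $\theta$, and put $M=m^{bm}$. Since $\rho^d=m^{1+b}$, Lemma 2.1(a) gives, for any fixed $R\ge1$,

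$$\sum_\alpha R^{|\alpha|}\sup|\psi^{[\alpha]}|\le C^m\sum_{k<m}\frac{\rho^{d(k+1)}}{k!}\le C^mM. \tag{3.2}$$

Let $\Psi(\theta)=E\psi_\theta(D,Y)$ and $U_n=\sup_\Theta\big(|\Psi_n-\Psi|+|\Psi_n'-\Psi'|\big)$. The sample average of $\psi^{[\alpha]}$ has mean absolute deviation at most $n^{-1/2}\sup|\psi^{[\alpha]}|$. By (3.2),

$$EU_n\le C^mMn^{-1/2}. \tag{3.3}$$

Now write $\mathbf X=(1,X,\dots,X^d)^T$, $w=Q_\theta(X)$, $w^*=Q_{\theta^*}(X)$ and $\Delta=w^*-w$. By (1.5),

$$\Psi(\theta)=-E\Big[\frac{\mathbf XK(X)}{L(w^*)}\sum_jA_j(w)e^{\tau_jw^*}\Big].$$

Lemma 2.1(b) and summation by parts turn this into

$$\Psi(\theta)=E\Big[\frac{\mathbf XK(X)}{L(w^*)}\Big\{\sum_{j=1}^{s-1}I_j(w)\big(e^{\tau_{j+1}\Delta}-e^{\tau_j\Delta}\big)+I_0(w)e^{\tau_1\Delta}-I_s(w)e^{\tau_s\Delta}\Big\}\Big]. \tag{3.4}$$

We have $e^{\tau_jw^*}\le L(w^*)/\nu_j$ and $0\le K\le1$. By Lemma 2.1(b) and (2.1), the last two terms in braces contribute at most

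$$\frac{C^mE(1+|X|)^{dsm}}{(sm-1)!}\le B_m:=C^mm^{-sam}$$

in norm, uniformly over $\Theta$.

Take the inner product of the remaining part with $\theta^*-\theta$. This replaces $\mathbf X$ by $\Delta$, and makes every term of the sum nonnegative. Keep only the term $j=1$ and the event $|X|\le1$. On that event $w$ and $w^*$ are bounded, $K(X)I_1(w)\ge C^{-m}$, and $\Delta(e^{\tau_2\Delta}-e^{\tau_1\Delta})\ge c\Delta^2$. Since $F_X\in\mathcal F$, the inner product is at least $\gamma_m|\theta-\theta^*|^2$, with $\gamma_m=C^{-m}$. Therefore

$$|\Psi(\theta^*)|\le B_m,\qquad |\Psi(\theta)|\ge\gamma_m|\theta-\theta^*|-B_m\quad(\theta\in\Theta). \tag{3.5}$$

By (1.6), $|\Psi(\hat\theta_n)|\le|\Psi_n(\theta^*)|+U_n\le B_m+2U_n$. Hence

$$|\hat\theta_n-\theta^*|\le2(B_m+U_n)/\gamma_m, \tag{3.6}$$

and (2.4) follows from (3.3). If $m=\mu_n+O(1)$, then $m\log m=\mu_n\log\mu_n+O(\log\mu_n)$. The last assertion now follows from (2.3). ∎

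**Proof of Lemma 2.2:**

On $[-1,1]$, the probability $P(D=\tau_j\mid X=x)$ is bounded away from zero. The joint density of $(D,Y)$ at $(\tau_j,y)$ is therefore at least $c\bar f(y)$. The Cauchy–Schwarz inequality and Assumption A ii) give

$$\int|\psi(\tau_j,y)f_\varepsilon(y-z)|\,dy\le C\|\psi\|\exp(C|z|^q).$$

This bound is locally uniform in $z$. By Fubini's theorem, Cauchy's integral formula for $z\mapsto f_\varepsilon(y-z)$ passes to $u_j$. Thus $u_j$ is entire. ∎

**Proof of Theorem 2.3:**

All constants below are uniform over the sets in the statement. Put $\epsilon_n=Mn^{-1/2}$. By (2.3) and the choice of $m$,

$$\epsilon_n=n^{-\kappa+o(1)},\qquad m^{-sam}\le\epsilon_nn^{-\xi_n/2},\qquad C^m\big(\epsilon_n+n^{-\xi_n/2}\big)\to0\ \text{ for every } C. \tag{3.7}$$

Write $O^*(x_n)$ for a quantity that is $O_P(C^mx_n)$ for some $C$.

*The Jacobian.* For complex $\theta$ in a bounded set, (1.5), Lemma 2.1(a) and (2.1) give

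$$|\Psi(\theta)|\le C^m\sum_{k<m}\frac{E(1+|X|)^{d(k+1)}}{k!}\le C^m,$$

because $d<p$. By Cauchy's estimates, the first two derivatives of $\Psi$ are bounded by $C^m$ on $\Theta$.

Let $J=\Psi'(\theta^*)$. Apply (3.5) at $\theta^*+hv$, with $|v|=1$ and $h=m^{-sam/2}$. Taylor's formula gives

$$|Jv|\ge\gamma_m-2B_m/h-C^mh\ge\gamma_m/2.$$

Thus both $J$ and $J^{-1}$ have norm at most $C^m$.

*The variance.* The polynomial $A_1(Q_{\theta^*}(x))$ has degree $d(m-1)$. Its leading coefficient has modulus at least $C^{-m}/(m-1)!$.

We use two classical inequalities (Borwein and Erdélyi (1995)). A monic polynomial of degree $k$ has supremum at least $(\rho/2)^k$ on $[-\rho,\rho]$. Also, if $P_1P_2$ has degree $k$, then $\sup|P_1|\sup|P_2|\le C^k\sup|P_1P_2|$ on any interval, with an absolute constant $C$. For every unit vector $v$, they yield

$$\max_{|x|\le\rho}\big|v^T\mathbf x\,A_1(Q_{\theta^*}(x))\big|\ge C^{-m}\frac{\rho^{d(m-1)}}{(m-1)!}\ge C^{-m}M.$$

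On $[-\rho,\rho]$ we have $K\ge C^{-m}$ and $\exp(C|x|^q)\le C^m$. By (1.5) and Lemma 2.2, $\|v^T\psi_{\theta^*}\|\ge C^{-m}M$. Together with (3.2) and (3.5), this shows that $Z_n=\lambda^TJ^{-1}\psi_{\theta^*}(D,Y)$ satisfies

$$|Z_n|\le C^mM,\qquad |EZ_n|\le C^mm^{-sam},\qquad \sigma_n^2:=\operatorname{var}Z_n\ge C^{-m}M^2. \tag{3.8}$$

Lyapounov's ratio $E|Z_n-EZ_n|^3/(\sqrt n\,\sigma_n^3)$ is at most $C^m/\sqrt n$, which tends to zero. Also $\sqrt n\,EZ_n/\sigma_n\to0$ by (3.7). Hence $\sqrt n\,\mathbb P_nZ_n/\sigma_n\xrightarrow{L}N(0,1)$.

*Linearization.* By (3.6), $\hat\theta_n-\theta^*=O^*(\epsilon_n)$. By (3.3) and the bound on $\Psi''$, we have $\Psi_n'=J+O^*(\epsilon_n)$ uniformly on the segment from $\theta^*$ to $\hat\theta_n$.

With probability tending to one, $\hat\theta_n$ is therefore an interior point and $\Psi_n'(\hat\theta_n)$ is invertible. The first-order condition for minimizing $|\Psi_n|^2$ then gives $\Psi_n(\hat\theta_n)=0$. Consequently

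$$\lambda^T(\hat\theta_n-\theta^*)=-\mathbb P_nZ_n+O^*(\epsilon_n^2).$$

The remainder is negligible compared with $\sigma_n/\sqrt n\ge C^{-m}\epsilon_n$.

Finally, by (3.2), the quantity squared in (1.7) differs from $Z_n$ by $O^*(M\epsilon_n)$, uniformly over the observations. Chebyshev's inequality gives $\mathbb P_nZ_n^2=EZ_n^2+O^*(M^2n^{-1/2})$. Since $M\ge1$, (3.8) yields $\hat\sigma_n^2/\sigma_n^2=1+O^*(\epsilon_n)$. Both statements in (2.6) follow. ∎

**Proof of Theorem 2.1:**

Choose $r\in(d,q)$. Since $r>1$, there is an entire function $K_0\not\equiv0$ with

$$|K_0(x+iy)|\le C\exp(-c|x|^r+C|y|^r) \tag{3.9}$$

(Gel'fand and Shilov (1968), Chapter IV). In place of (1.3), take $K(z)=K_0(z)\overline{K_0(\bar z)}$. This function is nonnegative on $\mathbb R$ and has only isolated zeros. Put

$$u_{j,\theta}(x)=(-1)^j\,\mathbf xK(x)\exp(-\tau_jQ_\theta(x))/\nu_j,\qquad j=1,2.$$

Because $d<r$, these functions satisfy a bound of the form (3.9), uniformly for complex $\theta$ in bounded sets. Shifting the line of integration bounds their Fourier transforms by $C\exp(-c|t|^{r/(r-1)})$, and $r/(r-1)>\beta$.

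Define $\psi_\theta(\tau_j,\cdot)$ by (1.4), with $u_{j,\theta}$ in place of $x^kK$. Set $\psi_\theta=0$ at the other response values. Then $\psi_\theta$ is entire in $\theta$, and is bounded uniformly in $(D,Y)$ for $\theta$ in bounded sets. By Cauchy's estimates, the left side of (3.2) is finite. Moreover,

$$\Psi(\theta)=E\big[\mathbf XK(X)\big(e^{\tau_2\Delta}-e^{\tau_1\Delta}\big)/L(w^*)\big].$$

Thus (3.5) holds with $B_m=0$ and a fixed positive constant in place of $\gamma_m$. In particular, $J$ is invertible.

If $v^T\psi_{\theta^*}=0$ almost surely, conditioning on $(D,X)$ gives $v^T\mathbf xK(x)=0$ almost everywhere on $[-1,1]$, so $v=0$. The variance of $\lambda^TJ^{-1}\psi_{\theta^*}$ is therefore a positive constant. The linearization in the preceding proof now applies with $M=1$, and with constants in place of $C^m$. ∎

**Proof of Lemma 2.3:**

By homogeneity, assume $\|\psi\|=1$. Write $Q=Q_{\theta^*}$, $\eta=\eta(\psi)$ and $|u|_R=\max_{|z|\le R}|u(z)|$. Define the entire function

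$$V(z)=\sum_{j=1}^s\nu_ju_j(z)e^{\tau_jQ(z)}.$$

For real $x$, $V(x)=L(Q(x))\,E(\psi\mid X=x)$. Let $x_0=m^{(1-a)/d}$. Then $x_0^d\le m$. Also $x_0^p\le m$ if $p<\infty$, while $x_0=1$ if $p=\infty$. On $[-x_0,x_0]$ we therefore have $L(Q)\le C^m$ and $f_0\ge C^{-m}$. Hence

$$\int_{-x_0}^{x_0}|V(x)|\,dx\le C^m\eta. \tag{3.10}$$

*Step 1: passing to the variable $w=Q(z)$.* Write

$$\frac{Q(\zeta)-Q(z)}{\zeta-z}=\sum_{l<d}z^lT_l(\zeta),$$

where each $T_l$ is a polynomial of degree at most $d-1$. For an entire function $u$, put

$$(\mathcal L_lu)(w)=\frac1{2\pi i}\oint\frac{u(\zeta)T_l(\zeta)}{Q(\zeta)-w}\,d\zeta,$$

the integral being over a circle that encloses all zeros of $Q-w$. This is an entire function of $w$, and Cauchy's formula gives

$$u(z)=\sum_{l<d}z^l(\mathcal L_lu)(Q(z)). \tag{3.11}$$

The quotient $(e^{\tau Q(\zeta)}-e^{\tau w})/(Q(\zeta)-w)$ is entire in $\zeta$. Therefore $\mathcal L_l(ue^{\tau Q})(w)=e^{\tau w}(\mathcal L_lu)(w)$.

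Choose $R_0\ge1$ such that $|Q(\zeta)|\ge c|\zeta|^d$ for $|\zeta|\ge R_0$. Differentiating under the integral sign, we get

$$|(\mathcal L_lu)^{(k)}(0)|\le C^{k+1}k!\,R^{-dk}|u|_R,\qquad R\ge R_0. \tag{3.12}$$

Set $U_{jl}=\nu_j\mathcal L_lu_j$ and $W_l=\mathcal L_lV$, so that $W_l(w)=\sum_jU_{jl}(w)e^{\tau_jw}$. Apply (3.12) with $R=R_0(1+k)^{1/q}$, and use Lemma 2.2. This gives

$$|U_{jl}^{(k)}(0)|\le C^{k+1}(1+k)^{-bk}. \tag{3.13}$$

Since $b>0$, the number $\Gamma=\sup_{j,l,k}|U_{jl}^{(k)}(0)|$ is finite. The terms with $k\ge m$ are at most $C^mm^{-bm}$.

*Step 2: interpolation.* For any polynomial $\Pi$, Leibniz's rule gives

$$\sum_k\frac{\Pi^{(k)}(0)}{k!}W_l^{(k)}(0)=\sum_j\sum_k\frac{\Pi^{(k)}(\tau_j)}{k!}U_{jl}^{(k)}(0). \tag{3.14}$$

Fix $j_0$ and $k_0<m$. Let $\Pi$ be the polynomial of degree less than $sm$ for which, among the pairs $(j,k)$ with $k<m$, the number $\Pi^{(k)}(\tau_j)/k!$ is 1 at $(j_0,k_0)$ and 0 otherwise. Hermite's interpolation formula reads

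$$\Pi(z)=\frac1{2\pi i}\oint\frac{\omega(\zeta)^m-\omega(z)^m}{\omega(\zeta)^m(\zeta-z)}(\zeta-\tau_{j_0})^{k_0}\,d\zeta,$$

the integral being over a small fixed circle about $\tau_{j_0}$. Thus $|\Pi|\le C^m$ on the circle $|z|=2+\max_j|\tau_j|$. By Cauchy's estimates, all Taylor coefficients of $\Pi$ at $0,\tau_1,\dots,\tau_s$ are bounded by $C^m$. From (3.13) and (3.14),

$$|U_{j_0l}^{(k_0)}(0)|\le C^m\Big(\max_{k<sm}|W_l^{(k)}(0)|+m^{-bm}\Big).$$

Now take $R=R_0x_0$ in (3.12). For $k<sm$ we have $k!\,R^{-dk}\le(sm^a)^k\le C^mm^{sam}$. Consequently

$$\Gamma\le C_1^m\big(m^{sam}|V|_R+m^{-bm}\big). \tag{3.15}$$

*Step 3: from the interval to the disc.* We have $|U_{jl}(w)|\le\Gamma e^{|w|}$. By (3.11), $|V(z)|\le C\Gamma\exp(C|z|^d)$. For $k\ge1$, the $k$th Taylor coefficient of $V$ is therefore at most $\Gamma(Ck^{-1/d})^k$ in modulus.

Let $\Lambda$ be a large fixed integer. Let $V_0$ be the sum of the terms of degree less than $\Lambda m$ in the Taylor series of $V$. Summing the remaining terms gives

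$$|V-V_0|_R\le2\Gamma\big(C_2\Lambda^{-1/d}m^{-a/d}\big)^{\Lambda m}.$$

Expanding $V_0(x_0\,\cdot)$ in Legendre polynomials gives

$$|V_0|_R\le C_3^{\Lambda m}\,x_0^{-1}\int_{-x_0}^{x_0}|V_0(x)|\,dx.$$

Combine these two inequalities with (3.10). We obtain

$$|V|_R\le C_4^{\Lambda m}\eta+\Gamma\big(C_4\Lambda^{-1/d}m^{-a/d}\big)^{\Lambda m},$$

where none of $C_1,\dots,C_4$ depends on $\Lambda$.

Substitute this into (3.15). The coefficient of $\Gamma$ on the right side is

$$C_1^m\big(C_4\Lambda^{-1/d}\big)^{\Lambda m}m^{am(s-\Lambda/d)}.$$

If $\Lambda\ge sd$ is large enough, this coefficient is at most $1/2$, whether $a>0$ or $a=0$. Hence

$$\Gamma\le C^m\big(m^{sam}\eta+m^{-bm}\big). \tag{3.16}$$

Finally, $|w|^k/k!\le h^{-k}e^{h|w|}$ for any fixed $h\in(0,1)$. In the Taylor series of $U_{jl}$, bound the derivatives by $\Gamma$ for $k<m$, and by (3.13) for $k\ge m$. This yields

$$|U_{jl}(w)|\le C^m(\Gamma+m^{-bm})e^{h|w|}.$$

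Take $h$ small in terms of $\delta$. Then (3.11) and (3.16) give (2.7). ∎

**Proof of Theorem 2.4:**

Let $P_0=P_{\theta^*,f_0}$, with expectation $E_0$ and inner product $\langle\cdot,\cdot\rangle$. For $\theta=\theta^{(n)}$, put $S=dP_{\theta,f_0}/dP_0-1$.

Let $H_j(w)=\nu_je^{\tau_jw}/L(w)$. Then $H_j'=\sum_l(\tau_j-\tau_l)H_jH_l$. For $j\ne l$ we have $H_jH_l\le\min(H_j/H_l,H_l/H_j)\le Ce^{-c|w|}$. If $|\theta-\theta^*|\le|\theta_d^*|/2$, it follows that

$$|H_j(Q_\theta(x))-H_j(Q_{\theta^*}(x))|\le C|\theta-\theta^*|\exp(-\delta|x|^d)$$

for a fixed $\delta>0$. For bounded $\psi$,

$$\langle\psi,S\rangle=\sum_j\int u_j(x)\big[H_j(Q_\theta(x))-H_j(Q_{\theta^*}(x))\big]f_0(x)\,dx.$$

Lemma 2.3 therefore gives, with a constant $C_5\ge1$,

$$|\langle\psi,S\rangle|\le C_5^m|\theta-\theta^*|\big(m^{sam}\eta(\psi)+m^{-bm}\|\psi\|\big). \tag{3.17}$$

Since $\eta(\psi)\le\|\psi\|$, this shows that $S\in L^2(P_0)$. By continuity, (3.17) then holds for all $\psi\in L^2(P_0)$.

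Take $m=\lceil\mu_n\rceil$, so that $m^{-(sa+b)m}\le n^{-1/2}$. If the constant in the theorem is large enough, then $|\theta-\theta^*|\le(2C_5)^{-m}m^{-sam}$. Thus (3.17) gives

$$|\langle\psi,S\rangle|\le2^{-m}\big(\eta(\psi)+n^{-1/2}\|\psi\|\big). \tag{3.18}$$

In the Hilbert space of centered elements of $L^2(P_0)$, consider the convex set

$$\mathcal K=\Big\{E_0[h(X)\mid D,Y]:\ \sup|h|\le1/m,\ \int hf_0=0\Big\}.$$

By the separation theorem,

$$\operatorname{dist}(S,\mathcal K)=\sup_{E_0\psi=0,\ \|\psi\|\le1}\Big\{\langle\psi,S\rangle-\sup_{\chi\in\mathcal K}\langle\psi,\chi\rangle\Big\}.$$

Given such a $\psi$, put $r(x)=E_0(\psi\mid X=x)$ and $h=(\operatorname{sgn}r-E_0\operatorname{sgn}r(X))/(2m)$. Since $E_0r(X)=0$, this choice shows that the inner supremum is at least $\eta(\psi)/(2m)$. By (3.18), $\operatorname{dist}(S,\mathcal K)\le2^{-m}n^{-1/2}$.

We may thus choose an admissible $h_n$ for which $\chi_n=E_0[h_n(X)\mid D,Y]$ satisfies $\|S-\chi_n\|\le2^{1-m}n^{-1/2}$. The function $f_n=(1+h_n)f_0$ is a density, and $dP_{\theta^*,f_n}/dP_0=1+\chi_n\ge1/2$. The chi-square divergence of $P_{\theta,f_0}$ from $P_{\theta^*,f_n}$ is

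$$E_0\frac{(S-\chi_n)^2}{1+\chi_n}=o(1/n).$$

The chi-square divergence of the product measures therefore tends to zero, which proves (2.8). ∎

**Proof of Corollary 2.1:**

For $p>d$, the upper bound is Theorem 2.2. For $p\le d$, it holds because $\kappa=0$ and $\Theta$ is bounded.

For the lower bound, take an interior point $\theta^*$ with $\theta^*_d\ne0$. If $p=\infty$, let $f_0$ be uniform on $[-1,1]$. Otherwise, mix this uniform density with a small proportion of the density proportional to $\exp(-A|x|^p)$. Choose $A$ so large that the $k$th absolute moment of the latter is at most $k^{k/p}$ for every $k\geq1$.

Since $c_0<1/2$ and $c_1\ge1$, every density $(1+h)f_0$ with $\sup|h|$ sufficiently small belongs to $\mathcal F_p$. Apply Theorem 2.4 with $\theta^{(n)}=\theta^*+n^{-\kappa}e^{-C\ell_n}\lambda$. By (2.8), the two risks of any estimator of $\lambda^T\theta$ sum to at least $(1-o(1))n^{-\kappa}e^{-C\ell_n}$. ∎

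**Proof of Theorem 2.5:**

The lower bound is Corollary 2.1. For the upper bound, construct (1.6) from only the two values $\tau_1=1$ and $\tau_2=2$. We bound the terms of (3.4) again, this time without using moments of $X$.

We have $\omega(1/2)=\omega(5/2)=3/4$, and the densities $f_v$ in (3.1) are bounded uniformly in $m$. Hence

$$I_0(w)e^{-w}+I_2(w)e^{-2w}\le C(4/3)^me^{|w|/2}.$$

Because 0 and 3 belong to $\mathcal T$, we have $(e^{w^*}+e^{2w^*})/L(w^*)\le Ce^{-|w^*|}$. The condition on $\Theta$ and compactness give $|w|\le2|w^*|+C$. Also $|\mathbf x|K(x)\le C\rho^d$. We may therefore take $B_m=(4/3)^me^{o(m)}$.

Next, $\omega'(3/2)=0$ and $\omega(3/2)=-1/4$. The proof of Lemma 2.1(c) gives $I_1\ge c\,4^m/\sqrt m$ on bounded intervals. On $[-1,1]$,

$$K\ge(1-\rho^{-2}/6)^{dm+2}=e^{-o(m)}.$$

So (3.5) holds with $\gamma_m=4^me^{-o(m)}$.

The bound (3.3) did not use (2.1). By (3.6), uniformly over $\Theta\times\mathcal F$,

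$$E|\hat\theta_n-\theta^*|\le3^{-m}e^{o(m)}+C^mm^{bm}n^{-1/2}.$$

Take $m\sim\ell_n/(4b)$. The first term is at most $e^{-c\ell_n}$, and the second is $n^{-1/4+o(1)}$. ∎

**Verification of Assumption A for normal and stable errors:**

Part i) is immediate. Write $z=x+iv$. For $N(0,\sigma^2)$ errors, $\bar f\ge cf_\varepsilon$ and $|f_\varepsilon(y-z)|^2=e^{v^2/\sigma^2}f_\varepsilon(y-x)^2$. The integral in part ii) is therefore at most $C\exp(|z|^2/\sigma^2)$.

Now let $\phi_\varepsilon(t)=\exp(-|t|^\beta/\gamma)$ with $1<\beta<2$. The function $t\mapsto e^{-tv}\phi_\varepsilon(t)$ has an absolutely continuous derivative. By Young's inequality, the function and its second derivative have $L^1$ norms at most $C\exp(C|v|^q)$. Fourier inversion and two integrations by parts give

$$|f_\varepsilon(y-z)|\le C\exp(C|v|^q)(1+|y-x|)^{-2}.$$

The stable tail satisfies $\bar f(y)\ge c(1+|y|)^{-1-\beta}$. Since $\beta<2$, the integral in part ii) is at most $C(1+|x|)^{1+\beta}\exp(C|v|^q)$, as required. ∎
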